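# Sharp Generalization Rates for Multi-Layer Graph Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Zhang showed that a single-layer graph convolutional neural network (GCNN) generalizes if the largest absolute eigenvalue of its filter stays bounded as the graph grows. They left open the extension to multi-layer networks and to rational filters. We show that the eigenvalue criterion fails from two layers on, and we determine by how much.

Suppose that $m$ of $N$ nodes are labelled, and that the filter eigenvalues, node features, hidden widths and weights are bounded. Up to logarithms, the worst-case generalization gap of a $K$-layer GCNN is $m^{-1/2}(N/m)^{(K-1)/(2K)}$ for ELU, sigmoid and tanh. For ReLU it is $m^{-1/2}(N/m)^{1/2}$ at every $K\ge2$. The number of labels needed is therefore polynomial in the graph size.

Back-propagation itself reaches this threshold. One epoch of SGD from a Gaussian initialization drives the gap of a two-layer ELU network to $1-o(1)$ on an explicit sparse graph with $\tilde O(m^3)$ nodes. Finally, a fixed rational filter of the normalized adjacency matrix generalizes on all graphs if its poles lie outside the closed unit disc, and fails to do so if a pole lies in the open disc.

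## 1 Introduction

GCNNs [6, 14] are a standard tool for semi-supervised learning on graphs. The number $m$ of labelled nodes is usually far smaller than the number $N$ of nodes. A useful guarantee should therefore improve with $m$ and be insensitive to $N$.

Verma and Zhang [24] gave such a guarantee for one layer, using the stability of SGD. They drew from it a design rule: keep the largest absolute eigenvalue $\lambda_G^{\max}$ of the filter independent of the graph size. As future work they proposed multi-layer networks trained by back-propagation, and non-localized filters that are rational functions of the Laplacian.

Later multi-layer bounds appear to confirm the rule, but they involve further quantities. Some use the absolute row sums of the filter [8], which can be of order $\sqrt N$ when $\lambda_G^{\max}=1$. Others use the Frobenius norm of the whole feature matrix [25], which equals $\sqrt N$ when each node has a unit feature vector. To our knowledge, it was not known whether this hidden dependence on $N$ is real.

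We prove that it is real and find its exact order. The table gives the worst-case gap under the eigenvalue rule, up to logarithms.

| Model | Gap | Labels needed for a small gap |
|---|---|---|
| One layer | $m^{-1/2}$ | independent of $N$ |
| $K\ge2$ layers; ELU, sigmoid or tanh | $m^{-1/2}(N/m)^{(K-1)/(2K)}$ | $N^{(K-1)/(2K-1)}$ |
| $K\ge2$ layers; ReLU | $m^{-1/2}(N/m)^{1/2}$ | $N^{1/2}$ |

The reason is that an eigenvalue bound controls only the total energy of a graph signal. A filter with entries of both signs can collect a weak, spread-out signal at a few nodes. In one layer the weights have little control over which nodes these are. After a nonlinearity, they can select the training nodes.

**Our contributions are as follows.**

- We prove matching upper and lower bounds at every fixed depth (Theorem 1).
- We show that SGD on two layers overfits up to the threshold that these bounds identify. For ELU this happens from a Gaussian initialization and for every labelling (Theorem 2).
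- We decide which rational filters generalize on all graphs, except when the smallest modulus of a pole is exactly one (Theorem 3).

Section 2 reviews earlier work. Section 3 states the results and proves Theorems 1 and 2. Section 4 treats filter design and proves Theorem 3. Section 5 lists what remains open.

## 2 Related Work

**Stability of GCNNs**: The analysis in [24] follows Hardt, Recht and Singer [10]. It was extended to several layers by Zhou and Wang [26], Cong et al. [5] and Yang et al. [25]. The last paper is closest to our question. It concludes that filters of bounded spectral norm give a gap of $O(m^{-1/2})$, treating the Frobenius norm of the feature matrix as a constant. Our results do not contradict these theorems. They show that this conclusion is false when features are normalized node by node.

**Capacity Bounds on Graphs**: Esser et al. [8] and Tang and Liu [22] use transductive Rademacher complexity [7]. Lv [18] gives upper and lower bounds for one hidden layer. Martirosyan et al. [20] bound the Gaussian complexity of spectral networks, and Chen et al. [4] study nonparametric node regression. PAC-Bayes bounds [13, 17] concern samples of whole graphs. Our Lemma 1 is an argument of the kind used in [8, 20], and we claim no novelty for it. The upper bound for smooth activations and the lower bounds are new as far as we know.

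**Rational Filters and Borrowed Ideas**: Rational filters appear in [2, 11, 16]. Pole conditions are used in [11] to make filter recursions converge. Our proofs draw on four known ideas:

- Smoothness of the activation can give dimension-free bounds for ordinary networks [19, 23].
- A ReLU unit correlates non-negligibly with a parity [9].
- Quantum walks on products of small complete graphs become perfectly flat at certain times [1, 21].
- The hypercube walk has a very large resolvent in norms other than the Euclidean one [12].

## 3 Generalization of Multi-Layer GCNNs

### 3.1 Graph Convolution Neural Networks

**Notations**: Let $G$ be an undirected graph on $N$ nodes with nonnegative edge weights. Its adjacency matrix is $\mathbf A$, its degree matrix is $\mathbf D$, and its Laplacian is $\mathbf L=\mathbf D-\mathbf A$. A filter $P$ is a real function of $\mathbf L$ or of $\hat{\mathbf A}=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$.

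We write $\|\cdot\|$ for the Euclidean and spectral norms, so $\lambda_G^{\max}=\|P\|$. The matrix $|P|$ has entries $|P_{uv}|$. The feature matrix $X\in\mathbb R^{N\times d}$ has rows $x_v$ with $\|x_v\|\le1$. The dimension $d$ is arbitrary.

**Multi-Layer GCNN**: With weights $\theta=(W_1,\dots,W_K)$, the network computes
$$H_0=X,\qquad Y_l=PH_{l-1}W_l,\qquad H_l=\sigma(Y_l),\qquad f_\theta=Y_K\in\mathbb R^N. \tag{1}$$
The hidden widths are fixed and at most $n$. Let $\mathcal F$ be the set of all $f_\theta$ with $\|W_l\|_F\le B$ for every $l$.

**Activations**: We call $\sigma$ *smooth* if $\sigma$ and $\sigma'$ are Lipschitz, as in [24]. We call it *standard* if it is not affine and, on each half-line, it differs from some affine function by $O(1/|y|)$ as $|y|\to\infty$. ELU with parameter one, sigmoid, tanh, softplus and GELU are smooth and standard. ReLU is standard but not smooth.

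**Generalization Gap**: Every node $v$ has a label $y_v$. The training set $S=(v_1,\dots,v_m)$ consists of independent uniform nodes. The loss $\ell$ takes values in $[0,1]$ and is $1$-Lipschitz in the prediction. Put
$$R(f)=\frac1N\sum_v\ell(f(v),y_v),\qquad R_{emp}(f)=\frac1m\sum_{i=1}^m\ell(f(v_i),y_{v_i}),$$
$$\mathrm{Gap}=\mathbb E_S\sup_{f\in\mathcal F}\big(R(f)-R_{emp}(f)\big).$$
Let $\mathrm{Gap}_K(N,m)$ be the supremum of $\mathrm{Gap}$ over all $N$-node graphs, filters with $\lambda_G^{\max}\le\lambda$, features, labels and losses. Our lower bounds use the *ramp loss* $\min\{1,\max\{0,1-yf\}\}$.

Constants $c,C>0$ may change from line to line. They may depend on $K,n,B,\lambda,\sigma$ and on other objects declared fixed, but never on $N$, $m$ or $d$.

### 3.2 Main Results

**Theorem 1 (Sharp GCNN Generalization Gap).** *Fix $K\ge2$, $n\ge1$ and $B,\lambda\ge1$. Let $\gamma=\frac{K-1}{2K}$ if $\sigma$ is smooth and standard, and let $\gamma=\frac12$ if $\sigma$ is ReLU. Then, for $C\le m\le N/C$,*
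$$c\,\min\Big\{1,\ \frac{(N/m)^{\gamma}}{\sqrt m\,(\log N)^{C}}\Big\}\ \le\ \mathrm{Gap}_K(N,m)\ \le\ C\,\frac{(N/m)^{\gamma}}{\sqrt m}\,\log N .$$

**Remarks**: Take $m=N^a$ with $0<a<1$. The gap tends to zero if $a>2\gamma/(1+2\gamma)$ and stays bounded away from zero if $a<2\gamma/(1+2\gamma)$. For smooth activations the critical exponents at depths $2,3,4,\dots$ are $\frac13,\frac25,\frac37,\dots$.

The upper bound applies to every training method that returns weights of norm at most $B$, however long it runs. By McDiarmid's inequality, it holds with probability $1-\delta$ after adding $\sqrt{\log(1/\delta)/(2m)}$.

A large supremum does not imply that training finds the bad weights. The next theorem shows that it can. Fix a width $n$ and a nonzero vector $a_0\in\mathbb R^n$. Fix also a training loss $\psi(yf)$, where $\psi'$ is continuous, $|\psi'|\le1$ and $\psi'(0)<0$. Cross-entropy is an example.

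**Theorem 2 (SGD Overfits with Two Layers).** *Consider either of the following settings.*

*(a) The activation is ELU and $q=2$. The labels in $\{\pm1\}$ are arbitrary, and $W_1$ starts with independent $\mathcal N(0,1/d)$ entries.*

*(b) The activation is ReLU with $\sigma'(0)=\frac12$, and $q=1$. All labels are $+1$, the entries of $a_0$ are positive, and $W_1$ starts at zero.*

*For every large $m$ and every step size $0<\eta\le m^{-1/2}$, there is a connected unweighted graph with*
$$N=O\big(\eta^{-2-2q}\log^{14}(1/\eta)\big)$$
*nodes, degree $O(\log N)$ and unit feature vectors, with the following property. Use the filter $P=-\cos(\pi\mathbf L/4)$, start $W_2$ at $a_0$, and train both layers by one pass of SGD over $S$. As $m\to\infty$, the final weights are bounded in probability, and with probability $1-o(1)$:*

1. *$y_vf(v)\ge1$ on a fraction $1-o(1)$ of the training set, and on all of it if $\eta\le1/m$;*
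2. *$\frac1N\sum_vf(v)^2=o(1)$.*

*In particular, $R(f)-R_{emp}(f)=1-o(1)$ for the ramp loss.*

**Remarks**: With $\eta=m^{-1/2}$, the graph has $\tilde O(m^3)$ nodes for ELU and $\tilde O(m^2)$ nodes for ReLU. By Theorem 1, both sizes are optimal up to logarithms. Part (a) also covers a Gaussian $a_0$, by conditioning on it.

With $\eta=1/m$, the step sizes sum to one, which is the regime in which stability arguments give $\beta_m=O(1/m)$. But a $\beta_m$-uniformly stable algorithm has expected gap at most $2\beta_m$ [24]. So two-layer back-propagation has $\beta_m\ge\frac12-o(1)$ for the ramp loss, although ELU is smooth and $\lambda_G^{\max}=1$. If $\psi$ vanishes on $[1,\infty)$, further epochs change nothing.

**Theorem 3 (Pole Criterion).** *Fix a real rational function $g$ with no pole in $[-1,1]$, and let $P=g(\hat{\mathbf A})$.*

*(a) If $g$ has no pole of modulus at most $1$, then $\mathrm{Gap}\le C/\sqrt m$ on every graph, for every fixed depth and Lipschitz activation.*

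*(b) If $g$ has a pole of modulus less than $1$, then for every $m\ge2$ there is an unweighted graph with $N\le m^C$ nodes, with features and labels, on which $\mathrm{Gap}\ge1-2/m$. The network has two layers, one hidden ReLU unit, and $B=1$.*

**Proof Strategy**:

1. **Upper bounds.** We split the weights into $e^{\tilde O(k)}$ cells, on each of which the outputs lie in an ellipsoid. A smooth layer enlarges the ellipsoid by a factor $O(1+\sqrt N/k)$. We then optimize $k$.
2. **Lower bounds.** We divide the nodes into groups and store in $W_1$ the address of one training node per group. Each hidden layer decodes part of the address, with only a logarithmic loss of energy.
3. **SGD.** On a product of complete graphs, the first gradient step in a group writes the address of the visited node.

### 3.3 Preliminaries

The Gaussian width of $U\subset\mathbb R^p$ is $w(U)=\mathbb E\sup_{u\in U}\langle \xi,u\rangle$, where $\xi$ is a standard Gaussian vector. We use four standard facts [3, 15].

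**(F1) Symmetrization and contraction.** Let $\varepsilon_i$ be independent random signs. For any bounded class $\mathcal U\subset\mathbb R^N$,
$$\mathbb E\sup_{f\in\mathcal U}(R-R_{emp})(f)\le\frac2m\,\mathbb E\sup_{f\in\mathcal U}\sum_i\varepsilon_if(v_i)\le\frac Cm\,\mathbb E\,w(\mathcal U|_S).$$

**(F2) Sudakov–Fernique comparison.** Let $\theta$ range over a subset of a Euclidean ball of radius $b$. If $\|u_\theta-u_{\theta'}\|\le\|\Psi(\theta-\theta')\|$ for a linear map $\Psi$, then $w(\{u_\theta\})\le b\|\Psi\|_F$.

**(F3) Sudakov's inequality and its dual.** A set $U$ contains an $\epsilon$-net of size at most $\exp(Cw(U)^2/\epsilon^2)$. For any seminorm $\|\cdot\|_*$, the Euclidean unit ball can be split into at most $\exp(C(\mathbb E\|\xi\|_*)^2/\epsilon^2)$ sets of $\|\cdot\|_*$-diameter at most $\epsilon$.

**(F4) Bousquet's inequality with a union bound.** Let $t\ge1$, and let $\mathcal H_1,\mathcal H_2,\dots$ be at most $e^t$ classes of functions with $|h|\le1$ and $\mathbb Eh^2\le\tau^2$. Put $Z_j=\sup_{h\in\mathcal H_j}(\mathbb Eh-\frac1m\sum_ih(v_i))$. Then
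$$\mathbb E\max_jZ_j\le2\max_j\mathbb EZ_j+C\tau\sqrt{t/m}+Ct/m .$$

**Ellipsoidal Size**: We say that $U\subset\mathbb R^p$ has *size at most $s$* if $U\subset u_0+\{Tz:\|z\|\le1\}$ for some vector $u_0$ and some matrix $T$ with $\|T\|_F\le s$. A linear map multiplies size by at most its spectral norm. The sum of two sets of sizes $s$ and $s'$ has size at most $\sqrt2(s+s')$, as the matrix $\sqrt2\,[T\ T']$ shows.

If $\mathcal U\subset\mathbb R^N$ has size at most $s$ and $T_v$ denotes row $v$ of $T$, then (F1) gives
$$\mathbb E\sup_{f\in\mathcal U}(R-R_{emp})(f)\le\frac2m\,\mathbb E\Big\|\sum_i\varepsilon_iT_{v_i}\Big\|\le\frac{2s}{\sqrt{Nm}}. \tag{2}$$
For $K=1$, the class $\mathcal F$ has size at most $\lambda B\sqrt N$. This gives the first row of the table.

### 3.4 Upper Bounds

**Proof Part I (Lipschitz Activations)**: The first lemma contains the upper bound for ReLU.

**Lemma 1 (Comparison Bounds).** *Let $\sigma$ be Lipschitz.*

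*(a) If $\|P\|\le\lambda$, then $w(\mathcal F)\le C\sqrt N$, and $\mathrm{Gap}\le C\sqrt{N\log N}/m$ for $2\le m\le N$.*

*(b) If $\big\||P|\big\|\le\lambda$, then $\mathrm{Gap}\le C/\sqrt m$.*

**Proof**: (a) Induction on $l$ gives $\|H_l\|_F\le C\sqrt N$. Changing one layer at a time then gives
$$\|f_\theta-f_{\theta'}\|\le C\|X(W_1-W_1')\|_F+C\sqrt N\sum_{l\ge2}\|W_l-W_l'\|_F. \tag{3}$$
The right side is at most $\|\Psi(\theta-\theta')\|$ for a linear map with $\|\Psi\|_F\le C\sqrt N$. So (F2) bounds $w(\mathcal F)$.

Let $\mu$ be the largest multiplicity of a node in $S$. Restriction to $S$ multiplies distances by at most $\sqrt\mu$, and $\mathbb E\mu\le C\log N$ because $m\le N$. Now apply (F2) and (F1).

(b) Put $Q=\sum_{j=0}^K|P|^j$ and $q_v=\sum_uQ_{vu}$. Define linear maps $\Psi_u$ by $\Psi_u\theta=(W_1^\top x_u,W_2,\dots,W_K)$, so that $\|\Psi_u\|_F\le C$. The same induction, carried out node by node, gives
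$$|f_\theta(v)-f_{\theta'}(v)|\le C\sum_uQ_{vu}\|\Psi_u(\theta-\theta')\|.$$
By Cauchy–Schwarz, the square of this is at most $Cq_v\sum_uQ_{vu}\|\Psi_u(\theta-\theta')\|^2$. Hence (F2) gives $w(\mathcal F|_S)\le C(\sum_iq_{v_i}^2)^{1/2}$. Finally $\mathbb Eq_v^2=\|Q\mathbf1\|^2/N\le C$, and (F1) applies. ∎

**Proof Part II (Smooth Activations)**: The exponent in Theorem 1 comes from the next lemma.

**Lemma 2 (Ellipsoid Decomposition).** *Let $\sigma$ be smooth, fix $W_2,\dots,W_K$, and let $k\ge1$. The ball $\|W_1\|_F\le B$ can be split into at most $\exp(Ck\log N)$ cells. On each cell, the set of outputs has diameter at most $C\sqrt{N/k}$ and size at most*
$$C\sqrt N\,\big(1+\sqrt N/k\big)^{K-1}.$$

**Proof**: View each $Y_l$ as a vector with at most $nN$ coordinates.

We first describe a refinement step. Suppose that on some cell $Y_l$ lies in $u_0+\{Tz:\|z\|\le1\}$. Consider the seminorm $\max_u|\langle T_u,z\rangle|/\|T_u\|$, where $T_u$ ranges over the nonzero rows of $T$. Its Gaussian mean is at most $C\sqrt{\log N}$. Choose one $z$ for each point of the cell. By (F3), the cell splits into $\exp(Ck\log N)$ subcells such that any difference $\Delta$ of two values of $Y_l$ in one subcell satisfies
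$$|\Delta_u|\le\|T_u\|/\sqrt k\qquad\text{for every coordinate }u. \tag{4}$$

On the whole ball, $Y_1=PXW_1$ has size at most $s_1=C\sqrt N$. Refine once. Summing the squares in (4) shows that $Y_1$ has diameter at most $s_1/\sqrt k$ on each cell. The later layers are Lipschitz. So every $Y_l$ has diameter at most $C\sqrt{N/k}$ on these cells and on all their subcells.

Now suppose that $Y_l$ has size at most $s_l$ on a cell, with matrix $T$. Refine it, and fix a value $Y^\circ$ of $Y_l$ in a subcell. With $\Delta=Y_l-Y^\circ$, write
$$\sigma(Y_l)=\sigma(Y^\circ)+\mathrm{diag}(\sigma'(Y^\circ))\,\Delta+e .$$
The linear term ranges over a set of size at most $Cs_l$. By smoothness and (4),
$$|e_u|\le C\Delta_u^2\le C\,\frac{\|T_u\|}{\sqrt k}\,|\Delta_u| .$$
Thus $e=\mathrm{diag}(\|T_u\|/\sqrt k)\,e'$ for a vector with $\|e'\|\le C\|\Delta\|\le C\sqrt{N/k}$. The diagonal matrix has Frobenius norm at most $s_l/\sqrt k$. Therefore $e$ ranges over a set of size at most $Cs_l\sqrt N/k$.

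The map $H\mapsto PHW_{l+1}$ has norm at most $\lambda B$. So on each subcell $Y_{l+1}$ has size at most $s_{l+1}=Cs_l(1+\sqrt N/k)$. Repeating this for $l=1,\dots,K-1$ proves the lemma. ∎

**Lemma 3 (From Cells to the Gap).** *Let $\sigma$ be Lipschitz and $1\le k\le N$. Let $\mathcal F'\subset\mathcal F$ be a union of at most $\exp(Ck\log N)$ cells, each of diameter at most $C\sqrt{N/k}$ and size at most $s$. Then*
$$\mathbb E\sup_{f\in\mathcal F'}(R-R_{emp})(f)\le C\Big(\frac1{\sqrt m}+\frac km\Big)\log N+\frac{4s}{\sqrt{Nm}}.$$

**Proof**: Let $J=\lceil\log_2k\rceil$. By Lemma 1(a) and (F3), for $0\le j\le J$ the class $\mathcal F$ has a net of radius $\sqrt{N/2^j}$ with at most $\exp(C2^j)$ points. Choose a point $f^\circ$ in each cell, and let $f^j$ be its nearest point in the $j$-th net. Write $\ell_f(v)=\ell(f(v),y_v)$. For $f$ in the cell of $f^\circ$,
$$\ell_f=(\ell_f-\ell_{f^\circ})+(\ell_{f^\circ}-\ell_{f^J})+\sum_{j=1}^J(\ell_{f^j}-\ell_{f^{j-1}})+\ell_{f^0}.$$
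Every term is bounded by $1$ in absolute value, and $\mathbb E(\ell_f-\ell_{f'})^2\le\|f-f'\|^2/N$. We apply (F4) to each term.

The term with index $j$, including $j=0$, ranges over $\exp(C2^j)$ single functions with $\tau^2\le C2^{-j}$. It contributes $C/\sqrt m+C2^j/m$.

For the first two terms, take $t=Ck\log N$ and $\tau^2=C/k$. The individual expectations are at most $2s/\sqrt{Nm}$ for the first term, by (2), and zero for the second. Adding all contributions proves the lemma. ∎

To finish, round $(W_2,\dots,W_K)$ to a net of spacing $1/(m\sqrt N)$. This net has $\exp(C\log N)$ points. By (3), rounding changes every output by at most $C/m$. Lemmas 2 and 3 now give
$$\mathrm{Gap}\le C\Big(\frac1{\sqrt m}+\frac km\Big)\log N+\frac C{\sqrt m}\Big(1+\frac{\sqrt N}k\Big)^{K-1}.$$
The choice $k=\sqrt N\,(m/N)^{1/(2K)}$ proves the upper bound in Theorem 1.

### 3.5 Lower Bounds

**Proof Part III (Embedding a Layered Network in a Graph)**: A *circuit* has levels $1,\dots,K$ and an input $w\in\mathbb R^d$. Unit $u$ of level $1$ has value $\langle z_u,w\rangle$. For $l\ge2$, the vector of values at level $l$ is $\mathbf y_l=A_l\sigma_0(\mathbf y_{l-1})$, where $\sigma_0=\sigma-\sigma(0)$. The units of level $K$ are the outputs.

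**Lemma 4 (Embedding).** *Suppose that a circuit has $U'$ outputs and $U$ other units, and that $\|A_l\|\le\Gamma$ for all $l$, with $\Gamma\ge1$. Let*
$$N\ge2U'+(C\Gamma)^{2K}\Big(U+\sum_u\|z_u\|^2\Big).$$
*Then there are an $N$-node weighted graph, a filter with $\lambda_G^{\max}\le1$ and features of norm at most $1$ with the following property. For every $w$, the width-one GCNN with weights $(w,1,\dots,1)$ reproduces the outputs of the circuit at $U'$ designated nodes.*

**Proof**: For an integer $\nu\ge1$, define two vectors of length $3\nu$:
$$p(\nu)=(1,-1,0)\otimes\mathbf1_\nu,\qquad q(\nu)=\nu^{-1}(1,0,-1)\otimes\mathbf1_\nu .$$
Both sum to zero, and their norms are $\sqrt{2\nu}$ and $\sqrt{2/\nu}$. They satisfy $q^\top p=1$ and $q^\top\sigma_0(yp)=\sigma_0(y)$ for all real $y$.

Let $\nu_l=\lceil4\Gamma\rceil^{2(K-l)}$. Replace each unit of level $l<K$ by $3\nu_l$ nodes, and put $p_l=p(\nu_l)$ and $q_l=q(\nu_l)$. Replace each output by two nodes, put $p_K=(1,-1)$, and designate the first node. Connect level $l-1$ to level $l$ by the block $A_l\otimes p_lq_{l-1}^\top$. Its norm is at most $2\Gamma\sqrt{\nu_l/\nu_{l-1}}\le\frac12$.

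For each level-one unit with $z_u\ne0$, add $3\nu$ nodes at level $0$, where $\nu=16\nu_1\lceil\|z_u\|^2\rceil$. Give them the feature matrix $p(\nu)z_u^\top/\|z_u\|$. Connect them to the nodes of $u$ by the block $\|z_u\|\,p_1q(\nu)^\top$, whose norm is at most $\frac12$. Add unused nodes to reach $N$. All nodes outside level $0$ have zero features.

These blocks occupy disjoint rows and disjoint columns, so they form a matrix $P_0$ with $\|P_0\|\le\frac12$. Set $P=P_0+P_0^\top$. Then $\|P\|\le1$, the diagonal of $P$ is zero, and $P\mathbf1=0$.

Because $P\mathbf1=0$, replacing $\sigma$ by $\sigma_0$ does not change any $Y_l$. By induction, $Y_l$ vanishes above level $l$ and equals $\mathbf y_l\otimes p_l$ on level $l$. Indeed, $P_0^\top$ contributes to level $l$ only from level $l+1$, where the previous layer vanishes.

It remains to show that $P$ is a filter. The matrix $\mathbf A=\mathbf1\mathbf1^\top-I+P$ is nonnegative, and its Laplacian is $\mathbf L=NI-\mathbf1\mathbf1^\top-P$. Let $g(x)=N-x$ for $|x-N|\le1$, and $g(x)=0$ otherwise. Then $g(\mathbf L)=P$. ∎

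**Proof Part IV (The Addressing Circuit)**: Let $r\ge1$ be an integer. We write $\mathrm{poly}(r)$ for a quantity at most $Cr^C$.

**Lemma 5 (Exact Interpolation).** *Let $\sigma$ be continuous and standard. There are a number $A=O(r)$ and $O(r)$ pairs $(c_e,b_e)$, with $c_e=O(1)$ and $b_e=O(r^2)$, such that*
$$\sin(\pi t/2)=\sum_ec_e\,\sigma_0(At+b_e)\qquad\text{for }t=0,1,\dots,2r+1 .$$

**Proof**: Since $\sigma$ is not affine, some second difference $\beta(y)=\sigma_0(y+\delta)-2\sigma_0(y)+\sigma_0(y-\delta)$ is nonzero at some point $y_0$. Also $\beta(y)=O(1/|y|)$.

Take $A=Cr$ with $C$ large. In the matrix $[\beta(y_0+A(t-t'))]_{0\le t,t'\le2r+1}$, the off-diagonal entries of each row then have absolute sum at most $|\beta(y_0)|/2$. So every vector with entries in $[-1,1]$ is a combination of the columns with coefficients of absolute value at most $2/|\beta(y_0)|$. ∎

The circuit consists of $M$ identical groups, each with $J$ stages. A group receives a binary string $V_0$ indexed by $0,\dots,rJ$. Either $V_0=0$, or $V_0=(1,\alpha^*)$ for an *address* $\alpha^*\in\{0,1\}^{rJ}$, which we divide into $J$ blocks of length $r$.

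Stage $j$ produces a string $V_j(\alpha,\cdot)$ for each prefix $\alpha\in\{0,1\}^{rj}$. Let $V_{j-1}(\alpha,[j])$ denote the $j$-th address block of the string $V_{j-1}(\alpha,\cdot)$. For $u,a\in\{0,1\}^r$, set
$$t_j(\alpha,i,u)=V_{j-1}(\alpha,i)+2\langle u,V_{j-1}(\alpha,[j])\rangle,$$
$$V_j(\alpha a,i)=2^{-r}\sum_u(-1)^{\langle u,a\rangle}\sin\big(\pi t_j(\alpha,i,u)/2\big).$$
The sine equals $V_{j-1}(\alpha,i)(-1)^{\langle u,V_{j-1}(\alpha,[j])\rangle}$. By orthogonality of characters and induction, $V_j(\alpha,\cdot)=V_0$ if $\alpha$ is a prefix of $\alpha^*$, and $V_j(\alpha,\cdot)=0$ otherwise. If $V_0=0$, all strings vanish.

The outputs are $h$ copies of each entry $V_J(\alpha,0)$. A group therefore has $Q=2^{rJ}h$ outputs. The $h$ outputs at the chosen address equal $1$, and the others equal $0$.

By Lemma 5, stage $j$ is computed by level-$j$ units with values $At_j(\alpha,i,u)+b_e$. The input $w$ consists of the constant $1/\sqrt2$ and the $M$ strings divided by $\sqrt{2M(rJ+1)}$. Thus $\|w\|\le1$.

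At level $1$, the offsets $b_e$ come from the constant coordinate of $w$. Each later unit receives its offset from a private chain of units that all hold a fixed value $y_1$ with $\sigma_0(y_1)\ne0$. These chains add to $A_l$ a matrix with at most one nonzero entry in each row and column, of magnitude $\mathrm{poly}(r)$.

We now bound the norms. The map from the sines to $V_j$ is a scaled Hadamard transform of norm $2^{-r/2}$. The map from $V_j$ to $t_{j+1}$ has norm $2^{r/2}\mathrm{poly}(r)$. The exponential factors cancel, so
$$\|A_l\|\le\mathrm{poly}(r)\quad(2\le l\le J),\qquad\|A_{J+1}\|\le\mathrm{poly}(r)\sqrt{h/2^r}.$$
There are $U\le\mathrm{poly}(r)M2^{rJ}$ units that are not outputs. Stage $1$ has $\mathrm{poly}(r)M2^r$ units, each with $\|z_u\|^2\le\mathrm{poly}(r)M$. The chain units at level $1$ have $\|z_u\|\le C$.

*Smooth activations.* Take $J=K-1$ and $h=2^r$, so that $h=Q^{1/K}$. Since $\mathrm{poly}(r)\le C2^r$, Lemma 4 applies whenever
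$$N\ge CMQ+Cr^CM^2h. \tag{5}$$

*ReLU.* Take $J=1$, and insert $K-2$ identity levels that pass on the nonnegative activations. Multiply every $z_u$ by $\sqrt{h/2^r}$, and divide the last matrix by the same number. By homogeneity the outputs do not change. All matrices now have norm $\mathrm{poly}(r)$, so Lemma 4 needs $2MQ+\mathrm{poly}(r)(M2^r+M^2h)$ nodes. This polynomial does not depend on $h$. Choose $h=(2r)^{C_0}$, with an integer $C_0$ large enough that $h$ exceeds it. Then (5) again suffices.

In both cases, let $r$ be the largest integer with $Q\le N/m$. It exists because $N/m\ge C$, and it satisfies $Q\ge cN/m$ and $r\le C\log N$. Take
$$M=\Big\lfloor c\,\min\Big\{m,\sqrt{N/(r^Ch)}\Big\}\Big\rfloor,$$
so that (5) holds. Since $r^Ch\le CQ\le CN/m$, the minimum is at least $c\sqrt m$. Hence $M\ge1$ for $m\ge C$.

Give the designated nodes label $1$ and all other nodes label $0$. The ramp loss is constant on the latter. Each group contains a designated training node with probability $1-(1-Q/N)^m\ge c$. Let $Z$ be the number of such groups. In each of them, choose the address of one designated training node, and give the other groups the zero string. Then
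$$R(f)=1-Zh/N,\qquad R_{emp}(f)\le1-Z/m .$$
Since $h\le Q/2\le N/(2m)$, we obtain $\mathrm{Gap}\ge\mathbb EZ/(2m)\ge cM/m$. Finally, $h\le(N/m)^{1/K}$ in the smooth case and $h\le(\log N)^C$ for ReLU. This proves Theorem 1. ∎

### 3.6 Instability of Back-Propagation

We now prove Theorem 2.

**The Graph**: Let $k$ be the smallest positive integer with $k\equiv1\pmod8$ and $2^k\eta^q\ge k^3$. Then $k=\Theta(\log(1/\eta))$. Let $M=8^{j_0}$ be the smallest power of $8$ with $M\ge\eta^{-2}k^8$. In particular, $m/M\le k^{-8}$.

The graph is the Cartesian product of $j_0$ complete graphs on eight vertices and $k$ complete graphs on four vertices. Its nodes are pairs $(b,v)$ of a group $b\in[M]$ and a word $v\in[4]^k$. It has $N=M4^k$ nodes and degree $7j_0+3k$, as required.

The Laplacian of an eight-vertex factor has eigenvalues $0$ and $8$, and that of a four-vertex factor has eigenvalues $0$ and $4$. Therefore
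$$e^{i\pi\mathbf L/4}=I_M\otimes\big(\tfrac12\mathbf1\mathbf1^\top-I_4\big)^{\otimes k}.$$
This matrix is real, so it equals $\cos(\pi\mathbf L/4)$. Thus $P$ is orthogonal and acts on each group separately, with entries
$$P_{vu}=-2^{-k}(-1)^{t(u,v)},$$
where $t(u,v)$ is the number of positions in which $u$ and $v$ agree.

**The Features**: Let $\phi_v=\sqrt{4/(3k)}\,(e_{v_i}-\frac14\mathbf1)_{i\le k}\in\mathbb R^{4k}$ be the centered one-hot encoding of $v$. Put $x_{(b,v)}=e_b\otimes\phi_v$, so that $d=4kM$. Then
$$\|\phi_v\|=1,\qquad\langle\phi_u,\phi_v\rangle=\tfrac4{3k}\big(t(u,v)-\tfrac k4\big),\qquad PX=X .$$
The last identity holds because each column of $X$, within its group, is a mean-zero function of one letter.

Write $a=W_2$, and let $w_{j,b}\in\mathbb R^{4k}$ be the part of column $j$ of $W_1$ that belongs to group $b$. The network is
$$f(b,v)=\sum_{j=1}^na_jF_v(w_{j,b}),\qquad F_v(w)=\sum_uP_{vu}\,\sigma(\langle\phi_u,w\rangle).$$

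**Lemma 6 (Focusing).** *There are positive numbers $\Gamma_1=\Theta(2^kk^{-3/2})$ and $\Gamma_2=\Theta(2^kk^{-5/2})$ with the following properties. For ReLU, $F_v(\rho\phi_v)=\Gamma_1\rho$ when $\rho\ge0$. For ELU, if $|\rho|+\|e\|\le s\le1$, then*
$$F_v(\rho\phi_v+e)=\Gamma_2\,\rho|\rho|+O\big(s+2^ks^3+2^ks\|e\|\big).$$

The proof is an estimate of an alternating binomial sum and is given in the Appendix.

**Control of the Weights**: Let $(b_t,v_t)$ be the node used at step $t$. Condition on the past and on $b_t$. The word $v_t$ is uniform, $P$ is orthogonal and $|\sigma'|\le1$. So the gradient of $f(b_t,v_t)$ with respect to $W_1$ has mean squared norm at most $\|a\|^2$.

If we also average over $b_t$, the gradient with respect to $a$ has mean squared norm
$$\|P\sigma(XW_1)\|_F^2/N\le\|W_1\|_F^2/M. \tag{6}$$

Freeze the process as soon as $\|a\|>2\|a_0\|$ or $\|W_1\|_F>k$. Let $D_t$ be the update of $W_1$ at step $t$, and let $n_t$ be the number of training nodes in group $b_t$, counted with multiplicity. Updates in different groups are orthogonal. By Cauchy–Schwarz, the squared displacement of $W_1$ never exceeds $\sum_tn_t\|D_t\|_F^2$.

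Condition on the whole sequence of groups, which is independent of the words. This shows that the sum has mean at most
$$4\|a_0\|^2\eta^2m(1+m/M)=O(1).$$
The initial value of $\|W_1\|_F^2$ has mean at most $n$. By (6), the total distance travelled by $a$ has mean at most $m\eta k/\sqrt M\le k^{-3}$.

By Markov's inequality, with probability $1-o(1)$ the process is never frozen and $a=a_0+o(1)$ at all times. Moreover, $\|W_1\|_F$ is bounded in probability. Claim 2 follows, because (6) gives $\|f\|^2/N\le\|a\|^2\|W_1\|_F^2/M$.

**The Training Nodes**: Call step $t$ *isolated* if $n_t=1$. The expected number of other steps is at most $m^2/M$. This is $o(m)$ in general, and $o(1)$ if $\eta\le1/m$. It therefore suffices to prove the margin bound at isolated steps. The weights of such a group change exactly once.

Let $w_j^0$ denote the initial weights of group $b_t$, and write $v=v_t$. For ELU, we claim that with probability $1-o(1)$, for all $t$ and $j$,
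$$\|w_j^0\|\le\eta k^{-3},\qquad|F_v(w_j^0)|\le k^{-3},\qquad\|\nabla F_v(w_j^0)-\phi_v\|\le k^{-3}. \tag{7}$$
The variable $4kM\|w_j^0\|^2$ is chi-squared with $4k$ degrees of freedom. So the first bound fails with probability at most $e^{-ck^3}=o(1/m)$.

For the other two bounds, use the orthogonality of $P$, the identity $PX=X$, and the inequalities $|\sigma(y)|\le|y|$ and $|\sigma'(y)-1|\le|y|$. Both quantities have mean square at most $\mathbb E\|w_j^0\|^2=1/M$. Markov's inequality and a union bound give total failure probability $O(mk^6/M)=o(1)$. This proves (7).

Consider an isolated step with label $y$, and let $a^{(t)}$ be the current value of $a$. By (7), the output before the update is $o(1)$. So $g_t=-\psi'(yf)$ equals $-\psi'(0)+o(1)$, which is positive. After the update,
$$w_{j,b_t}=\rho_j\phi_v+e_j,\qquad\rho_j=\eta g_tya_j^{(t)},\qquad\|e_j\|=O(\eta k^{-3}).$$
Apply Lemma 6 with $s=O(\eta)$. At the end of training,
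$$yf(b_t,v)=\Gamma_2\eta^2g_t^2\Big(\sum_j|a_{0,j}|^3+o(1)\Big)+O\big(\eta+2^k\eta^3+2^k\eta^2k^{-3}\big).$$
The main term has order $2^k\eta^2k^{-5/2}\ge\sqrt k$ and dominates the errors. So the margin exceeds $1$.

For ReLU, $\nabla F_v(0)=\phi_v/2$. The update gives exactly $w_{j,b_t}=\rho_j\phi_v$, with $\rho_j=-\frac12\eta\psi'(0)a_j^{(t)}\ge c\eta$. The final output is $\Gamma_1\sum_ja_j\rho_j\ge ck^{3/2}$. This proves Theorem 2. ∎

## 4 Revisiting the Design of Graph Filters

**Nonnegative Filters**: If $P$ has nonnegative entries, then $|P|=P$. By Lemma 1(b), the eigenvalue rule is then valid at every fixed depth. This covers $\hat{\mathbf A}+I$ and the filter of [14].

**Polynomial Filters**: Low degree alone is no protection. Within each group of Section 3.6, join two words when they agree in an even number of positions. Since $k$ is odd, there are no loops. On one group, this regular graph has adjacency matrix $\frac12(\mathbf1\mathbf1^\top-2^kP)$. That matrix has three distinct eigenvalues, and $P$ is constant on each eigenspace. So Theorem 2 also holds, on this denser graph, for a quadratic polynomial in the Laplacian with $\lambda_G^{\max}=1$. The coefficients of the polynomial depend on the graph.

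**Rational Filters**: We now prove Theorem 3.

For (a), write $g(x)=\sum_jc_jx^j$, where $\sum_j|c_j|<\infty$. Entrywise, $|P|\le\sum_j|c_j|\hat{\mathbf A}^j$. Hence $\big\||P|\big\|\le\sum_j|c_j|$, and Lemma 1(b) applies.

For (b), let $\|\cdot\|_\infty$ denote the largest absolute row sum of a matrix.

**Lemma 7 (Growth of Row Sums).** *Suppose that $g$ has a pole $\zeta$ with $|\zeta|<1$. On the hypercube $\{\pm1\}^k$, we have $\|g(\hat{\mathbf A})\|_\infty\ge e^{ck}$ for all large $k$.*

**Proof**: Write $g=g_1/g_2$ in lowest terms. Multiplying $g$ by the polynomial $g_2(x)/((x-\zeta)g_1(\zeta))$ gives $1/(x-\zeta)$ plus a polynomial. Since $\|\hat{\mathbf A}\|_\infty=1$,
$$\|(\hat{\mathbf A}-\zeta I)^{-1}\|_\infty\le C\big(1+\|g(\hat{\mathbf A})\|_\infty\big).$$
It therefore suffices to bound the resolvent from below.

Choose $\beta\in(0,1)$ with $\varrho=(|\zeta|+\beta)/(1-\beta)<1$, and let $T=\lfloor\beta k\rfloor$. We define a function $h$ of the distance $t$ from a fixed vertex. Set $h(0)=1$, set $h(t)=0$ for $t<0$ and $t>T$, and require
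$$(1-t/k)\,h(t+1)+(t/k)\,h(t-1)=\zeta h(t)\qquad(0\le t<T).$$
The left side is $(\hat{\mathbf A}h)(t)$. The recursion gives $|h(t+1)|\le\varrho\max\{|h(t)|,|h(t-1)|\}$, so $|h(t)|\le\varrho^{t/2}$.

The function $(\hat{\mathbf A}-\zeta I)h$ vanishes except at distances $T$ and $T+1$, where its modulus is at most $2\varrho^{(T-1)/2}$. Since $h(0)=1$, the resolvent has norm at least $\frac12\varrho^{-(T-1)/2}$. ∎

On the cube, $P_{vu}$ depends only on $\mathrm{dist}(u,v)$. Let $\mu(t)$ be the sum of $P_{vu}$ over the vertices $u$ at distance $t$ from $v$. Lemma 7 gives $\sum_t|\mu(t)|\ge e^{ck}$.

Put $\Phi(s)=\frac12\sum_t\mu(t)|t-s|$. Its second difference at an integer $s$ is $\mu(s)$. Hence some $s\in\{-1,\dots,k+1\}$ satisfies
$$|\Phi(s)|\ge\frac{e^{ck}}{4(k+1)} .$$

Give vertex $u$ the feature vector $u_1u_2\,(1,u_1,\dots,u_k)/\sqrt{k+1}$. Its coordinates are characters of degrees $j\in\{1,2,3\}$. They are eigenvectors of $P$ with eigenvalues $g(1-2j/k)$. Because $g$ is a nonzero rational function, these have modulus at least $k^{-C}$ for large $k$. So for each $v$ there is a vector $w_v$ with $\|w_v\|\le k^{C_1}$ and
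$$(PXw_v)(u)=u_1u_2\big(\mathrm{dist}(u,v)-s\big).$$
The coefficients of this function in the character basis have absolute sum $O(k)$. Since $\sigma(y)=(y+|y|)/2$ and $g$ is bounded on $[-1,1]$,
$$\big(P\sigma(PXw_v)\big)(v)=\Phi(s)+O(k).$$

Now take $m^3$ disjoint cubes, each with its own feature coordinates. Let all labels be $1$, and let $k=\lceil C\log m\rceil$ with $C$ large. With probability at least $1-1/m$, the training nodes lie in distinct cubes.

In that event, put the weights $w_v/(k^{C_1}\sqrt m)$ in the cube of each training node $v$, and zero elsewhere. Set $W_2=\mathrm{sign}\,\Phi(s)$. Then $\|W_1\|\le1$, every training output is at least $1$, and the output vanishes on all other cubes. So $R_{emp}=0$ and $R\ge1-m^{-2}$ for the ramp loss. Outside the event, the zero weights give a gap of zero. This proves Theorem 3. ∎

For an example, let $\hat{\mathbf L}=I-\hat{\mathbf A}$. Both $(I+\hat{\mathbf L}^2)^{-1}$ and $(I+\hat{\mathbf L}^4)^{-1}$ are monotone low-pass filters with $\lambda_G^{\max}=1$. The first has poles $1\pm i$ and generalizes on all graphs. The second has the pole $1-e^{i\pi/4}$, of modulus about $0.77$, and does not. Personalized PageRank and fixed Cayley filters [16] of $\hat{\mathbf L}$ fall under part (a).

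**Normalization and Feature Dimension**: Keeping the hidden features bounded does not remove the dependence on $N$, since Theorem 1 covers tanh.

Reducing the feature dimension removes it up to a logarithm. Restrict the columns of $W_1$ to the span of the top $k$ right singular vectors of $X$. The next singular value is at most $\sqrt{N/k}$. By (3), projecting any $W_1$ onto this span changes the risk by at most $C/\sqrt k$. The restricted class has $O(k)$ parameters, so it has a net of accuracy $1/m$ with $\exp(Ck\log N)$ points. Lemma 3, with one-point cells, bounds its gap by
$$C\big(m^{-1/2}+k/m\big)\log N .$$
This holds for every Lipschitz activation and every filter with $\lambda_G^{\max}\le\lambda$.

## 5 Conclusion and Future Work

A bounded filter eigenvalue gives guarantees independent of the graph size for one layer and for nonnegative filters. For general filters and at least two layers, the worst-case gap grows as a power of $N/m$. We have determined that power at every depth, shown that SGD reaches the resulting threshold at depth two, and given a pole criterion for rational filters.

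Several questions remain. The logarithmic factors and the dependence on width and weight norms are not optimized. For $K\ge3$, and for tanh and sigmoid, our lower bounds use dense weighted graphs and concern the supremum over bounded weights; we do not know whether SGD attains them. Our SGD result for ReLU uses a zero first layer rather than a random one. Theorem 3 leaves open the case in which the smallest modulus of a pole is exactly one.

## Appendix

**Proof of Lemma 6**: For a uniform word $u$, the count $t(u,v)$ is binomial with parameters $k$ and $\frac14$. Let $p(t)$ be its mass function. For every function $h$,
$$\sum_uP_{vu}\,h(t(u,v))=-2^k\sum_t(-1)^tp(t)h(t). \tag{8}$$
For $q=1,2$, put
$$S_q=\sum_{t>k/4}(-1)^tp(t)\,(t-k/4)^q .$$
Because $k\equiv1\pmod8$, the first index is $t_0=k/4+3/4$, and it is odd. Stirling's formula gives $p(t_0)=\Theta(k^{-1/2})$.

The series $E_q(z)=\sum_{j\ge0}(-1)^j(j+\frac34)^qz^j$ extends to a rational function whose only pole is at $-1$, of order $q+1$. Differentiating the geometric series gives $E_1(1)=\frac18$ and $E_2(1)=-\frac3{32}$. With $z=(1+1/k)e^{i\vartheta}$, extracting the constant coefficient yields
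$$-S_q=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\frac{3+z}4\Big)^kz^{-t_0}\,E_q(1/z)\,d\vartheta .$$

If $E_q(1/z)$ is replaced by $E_q(1)$, the right side becomes $p(t_0)E_q(1)$. We bound the error of this replacement. On the contour, $|(3+z)/4|^k\le Ce^{-ck\vartheta^2}$ and $|z^{-t_0}|\le1$. The difference $E_q(1/z)-E_q(1)$ is $O(|\vartheta|+1/k)$ for $|\vartheta|\le\pi/2$, and $O(k^{q+1})$ elsewhere. The error is therefore $O(1/k)$, and
$$S_1=-\tfrac18\,p(t_0)+O(1/k),\qquad S_2=\tfrac3{32}\,p(t_0)+O(1/k).$$
Define
$$\Gamma_1=-\frac4{3k}\,2^kS_1,\qquad\Gamma_2=\frac8{9k^2}\,2^kS_2 .$$
For large $k$, these are positive and have the stated orders. The claim for ReLU now follows from (8).

For ELU, $\sigma(y)=y+\frac12\min\{y,0\}^2+O(|y|^3)$. Each row of $P$ has absolute sum $2^k$. At $w=\rho\phi_v$, the linear term contributes $\rho$ to $F_v(w)$, and the cubic term contributes $O(2^k|\rho|^3)$. If $\rho<0$, then (8) shows that the quadratic term contributes exactly $-\Gamma_2\rho^2$. If $\rho>0$, it contributes
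$$\Gamma_2\rho^2+\tfrac12\rho^2\sum_uP_{vu}\langle\phi_u,\phi_v\rangle^2 .$$
The last sum has absolute value at most $4$. Indeed, $\langle\phi_u,\phi_v\rangle^2$ is an average of functions bounded by $1$ that each depend on at most two letters of $u$. The matrix $\frac12\mathbf1\mathbf1^\top-I_4$ fixes constants and has absolute row sums $2$.

This proves the claim for $e=0$. Finally, $|\sigma'(y)-1|\le|y|$. So the function $w\mapsto F_v(w)-\langle\phi_v,w\rangle$ is $2^ks$-Lipschitz on the ball of radius $s$, which gives the claim for general $e$. ∎
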